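\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\argmin}{argmin}

\title{\textsf{A short proof of shadow convergence for the\\
Douglas--Rachford algorithm in the inconsistent case}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
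If two convex functions have disjoint domains, then their Douglas--Rachford
operator has no fixed point. Bauschke and Moursi showed that, under suitable
assumptions, the shadow sequence still converges, weakly and in value, to a
solution of a minimally shifted problem.

We give a short proof of their theorem in an arbitrary real Hilbert space.
It rests on a separation inequality and a telescoping identity, both derived
here from the subgradient inequality. Only one of the original hypotheses is
used, and no description of the range of the displacement mapping is needed.
\end{abstract}

\section{Introduction}

\subsection{The problem and the contribution}

In this note, $X$ is a real Hilbert space and
\begin{equation}
\boxed{\text{$f,g\colon X\to\left]-\infty,+\infty\right]$
are proper, convex, and lower semicontinuous.}}
\end{equation}
Write $P_f:=(\Id+\partial f)^{-1}$ and $R_f:=2P_f-\Id$, and likewise for $g$.
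The \emph{Douglas--Rachford operator} and its \emph{minimal displacement
vector} are
\begin{equation}\label{e:Tv}
\boxed{T:=\Id-P_f+P_gR_f
\quad\text{and}\quad
v:=P_{\overline{\ran}(\Id-T)}(0).}
\end{equation}
Thus $v$ is the shortest vector in $\overline{\ran}(\Id-T)$, a set which is
convex by \cite{Pazy}. The \emph{normal problem} asks for a minimizer of
$f+g(\cdot-v)$. Our only hypothesis, in force from now on, is
\begin{equation}\label{e:H}
\boxed{\zer\big(\partial f+\partial g(\cdot-v)\big)\neq\varnothing.}
\end{equation}

We shall prove the main theorem of Bauschke and Moursi
\cite[Theorem~6.9]{BM}, restated as Theorem~\ref{t:main} below. It attaches
to each starting point $x\in X$ a vector $\bar z$ with three properties:
\begin{itemize}
\item \textbf{(optimality)} $\bar z$ solves the normal problem;
\item \textbf{(shadows)} $P_fT^nx\weakly\bar z$ and
$P_gR_fT^nx\weakly\bar z-v$;
\item \textbf{(values)} $f(P_fT^nx)\to f(\bar z)$ and
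$g(P_gR_fT^nx)\to g(\bar z-v)$.
\end{itemize}
Besides \eqref{e:H}, the statement in \cite{BM} requires
$0\in\dom f^*+\dom g^*$ and $v\in\ran(\Id-T)$, and it is proved under the
standing assumption \cite[(12)]{BM} that
\begin{equation}\label{e:range}
\overline{\ran}(\Id-T)=\overline{D\cap R}=\overline D\cap\overline R,
\end{equation}
where $D:=\dom\partial f-\dom\partial g$ and
$R:=\ran\partial f+\ran\partial g$. We use none of these three conditions.

The idea is as follows. The functional $\scal{\cdot}{v}$ separates $\dom f$
from $v+\dom g$. For this reason, the two subgradient inequalities behind a
Douglas--Rachford step, tested at a solution, remain true when $T^nx$ is
replaced by $T^nx+nv$. We keep track of the \emph{slack} in each of these
inequalities and in the optimality condition \eqref{e:H}. One telescoping
identity shows that all three slacks tend to zero. The slack in the
optimality condition then yields convergence of the values, and the slack
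for $f$ yields uniqueness of the weak cluster point.

\subsection{A short history}

The algorithm was brought to convex optimization by Lions and Mercier
\cite{LM}, and Svaiter \cite{Svaiter} proved weak convergence of the shadows
in the consistent case. The study of the inconsistent case began with
Bauschke, Combettes, and Luke \cite{BCL}, who located the weak cluster points
of the shadows for two convex sets. Bauschke, Hare, and Moursi introduced the
normal problem \cite{BHM14} and obtained \eqref{e:range} in finite dimensions
\cite{BHM16}. Convergence of the whole shadow sequence was then established
for two affine subspaces \cite{BM16}, for an affine subspace and a convex set
\cite{BDM}, for two convex sets \cite{BM17}, and for a convex function with a
linear constraint \cite{BM20}. Since \cite{BM} appeared, Moursi \cite{Moursi}
has proved the first equality in \eqref{e:range} in Hilbert space, with
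sufficient conditions for the second, and Campoy, L\'opez-Pastor, and
Torregrosa-Bel\'en \cite{CLT} have carried the affine case over to graph
splitting methods.

The only earlier proof of the general theorem that we know is the one in
\cite{BM}. It splits $v$ into two orthogonal parts by means of recession
cones, the Brezis--Haraux theorem, and \eqref{e:range}. It then computes the
shadows along the orbits of the fixed points of $v+T$, proves Fej\'er
monotonicity of a primal--dual sequence in $X\times X$, and identifies the
target set through Attouch--Th\'era duality and paramonotonicity. It also
invokes the classical theorem that $T^nx-T^{n+1}x\to v$. Much of that
material applies to general maximally monotone operators and is of
independent interest. The proof below needs none of it, nor does it appeal to
the consistent case.

Several of our ingredients come from earlier work. The sequence
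$(T^nx+nv)$ and its Fej\'er monotonicity appear in
\cite[Proposition~2.5]{BM16}. The use of the separation inequality to discard
multiples of $v$, and of lower semicontinuity to treat cluster points and
values, is taken from \cite[Lemma~6.3 and Propositions~6.4--6.5]{BM}. For
$v=0$, our telescoping identity amounts to the upper and lower fundamental
inequalities of Davis and Yin \cite[Propositions~4 and~5]{DY} with their
slacks retained; see also \cite[Lemma~4]{RLY}. The conclusion of
Proposition~\ref{p:sep} is known in finite dimensions \cite[Lemma~3]{RLY} and
under \eqref{e:range} \cite[Proposition~3.3]{BM}. Our direct proof of it uses
a regularization in the manner of Brezis and Haraux \cite{BH}, a device that
Moursi applied to $\Id-T$ in \cite[Proposition~2.4]{Moursi}. The final
comparison of two cluster points is a variant of Opial's argument
\cite{Opial}.

\subsection{Outline}

Section~\ref{s:aux} contains the textbook facts we use and two short
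computations. The separation inequality is proved in Section~\ref{s:static},
the telescoping identity in Section~\ref{s:dynamic}, and the theorem in
Section~\ref{s:main}. Our notation is that of \cite{BC}.

\section{Background and auxiliary results}\label{s:aux}

Apart from the Banach contraction principle, we rely on the following.

\begin{fact}\label{f:basic}
{\rm (See \cite[Propositions~4.4 and~12.28, Theorem~9.1, and
Lemma~2.46]{BC}.)}
\begin{enumerate}[\rm(i)]
\item $P_f$ is single-valued and everywhere defined, and $\Id-P_f$ and $R_f$
are nonexpansive. The same holds for $g$; hence
$T=\frac12(\Id+R_gR_f)$ is nonexpansive.
\item Lower semicontinuous convex functions are weakly lower semicontinuous.
\item A bounded sequence in $X$ with at most one weak sequential cluster
point converges weakly.
\end{enumerate}
\end{fact}

Using \eqref{e:H}, we fix $z_0$ and $k$ in $X$ such that
\begin{equation}\label{e:zk}
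\boxed{k\in\partial f(z_0)\quad\text{and}\quad -k\in\partial g(z_0-v),}
\end{equation}
and we set
\begin{equation}
\boxed{h:=g(\cdot-v),\qquad \mu:=f(z_0)+h(z_0),\qquad Z:=\argmin(f+h).}
\end{equation}
The sum of the two subgradient inequalities expressed by \eqref{e:zk} is
\begin{equation}\label{e:lower}
(\forall a,b\in X)\quad f(a)+g(b)\geq\mu+\scal{k}{a-b-v}.
\end{equation}
The choice $b=a-v$ shows that $\mu=\min(f+h)$ and that $z_0\in Z$.

\begin{lemma}[\textbf{one step}]\label{l:step}
Let $x\in X$, $p:=P_fx$, and $q:=P_gR_fx$. Then $x-Tx=p-q$ and, for all
$(a,b)\in\dom f\times\dom g$,
\begin{equation}\label{e:step}
f(p)-f(a)\leq\scal{p-a}{x-p}
\quad\text{and}\quad
g(q)-g(b)\leq\scal{q-b}{p-Tx}.
\end{equation}
\end{lemma}

\begin{proof}
By definition, $Tx=x-p+q$, $\;x-p\in\partial f(p)$, and
$p-Tx=R_fx-q\in\partial g(q)$.
\end{proof}

\begin{lemma}\label{l:algebra}
Let $y,y',p,q,a,b$ be vectors in $X$ such that $y-y'=p-q=:d$. Then
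\begin{equation}
\scal{p-a}{y-p}+\scal{q-b}{p-y'}=\scal{d}{y'-b}-\scal{a-b}{y-p}.
\end{equation}
\end{lemma}

\begin{proof}
Put $u:=y-p$, so that $p-y'=d-u$ and $y'=u+q$. Both sides are then equal to
$\scal{d-(a-b)}{u}+\scal{d}{q-b}$.
\end{proof}

\section{The static step: $v$ separates the domains}\label{s:static}

This is the only place where the definition of $v$ enters the proof.

\begin{proposition}\label{p:sep}
For every $(a,b)\in\dom f\times\dom g$, we have:
\begin{enumerate}[\rm(i)]
\item $\|v\|\leq\|a-b\|$.
\item $\scal{a-b-v}{v}\geq0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set $c:=a-b$.

(i): Let $t>0$, and let $x$ be the fixed point of the contraction
$\frac{t}{1+t}T$. Take $p$ and $q$ as in Lemma~\ref{l:step}, and set
$d:=x-Tx=p-q$. Then
\[
x=-td,\qquad Tx=-(1+t)d,\qquad\text{and}\qquad\|d\|\geq\|v\|,
\]
the last by \eqref{e:Tv}. Since $\Id-P_f$ is nonexpansive, we also have
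$\|x-p\|\leq t\|d\|+\|P_f0\|$. Now \eqref{e:lower}, followed by
\eqref{e:step} and Lemma~\ref{l:algebra} with $(y,y')=(x,Tx)$, gives
\begin{align*}
\mu+\scal{k}{d-v}
&\leq f(p)+g(q)\\
&\leq f(a)+g(b)+\scal{d}{Tx-b}-\scal{c}{x-p}\\
&\leq f(a)+g(b)-(1+t)\|d\|^2-\scal{d}{b}+\|c\|\big(t\|d\|+\|P_f0\|\big).
\end{align*}
Because $-\|d\|^2-\scal{d}{b+k}\leq\frac14\|b+k\|^2$, it follows that
\[
t\|d\|\big(\|d\|-\|c\|\big)\leq
f(a)+g(b)-\mu+\scal{k}{v}+\|c\|\,\|P_f0\|+\tfrac14\|b+k\|^2.
\]
The right side is finite and independent of $t$. If $\|v\|>\|c\|$, then the
left side is at least $t\|v\|(\|v\|-\|c\|)$, which tends to $+\infty$ with
$t$. Hence $\|v\|\leq\|c\|$.

(ii): The convex set $\dom f-\dom g$ contains both $c$ and $v=z_0-(z_0-v)$.
By (i), $\|v\|^2\leq\|v+s(c-v)\|^2$ for $0<s\leq1$. Expand, divide by $s$,
and let $s\downarrow0$.
\end{proof}

\section{The dynamic step: a telescoping identity}\label{s:dynamic}

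Fix $x\in X$ and set, for $n\geq0$,
\begin{equation}\label{e:seq}
\boxed{y_n:=T^nx+nv,\qquad p_n:=P_fT^nx,\qquad r_n:=v+P_gR_fT^nx.}
\end{equation}
By Lemma~\ref{l:step}, we have $p_n\in\dom f$, $r_n\in\dom h$, and
\begin{equation}\label{e:en}
e_n:=y_n-y_{n+1}=p_n-r_n.
\end{equation}
For $z\in Z$, define the three slacks
\begin{subequations}
\begin{align}
\alpha_n(z)&:=f(z)-f(p_n)+\scal{p_n-z}{y_n-p_n},\\
\beta_n(z)&:=h(z)-h(r_n)+\scal{r_n-z}{p_n-y_{n+1}},\\
\gamma_n&:=f(p_n)+h(r_n)-\mu-\scal{k}{e_n}.
\end{align}
\end{subequations}

\begin{proposition}\label{p:identity}
Let $z\in Z$ and $n\geq0$. Then $\alpha_n(z)$, $\beta_n(z)$, and $\gamma_n$
are nonnegative, and
\begin{equation}\label{e:identity}
\|y_n-z-k\|^2-\|y_{n+1}-z-k\|^2
=\|e_n\|^2+2\big(\alpha_n(z)+\beta_n(z)+\gamma_n\big).
\end{equation}
\end{proposition}

\begin{proof}
Apply \eqref{e:step} at the point $T^nx=y_n-nv$, with $(a,b)=(z,z-v)$. Since
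$T^{n+1}x=y_{n+1}-(n+1)v$, the two inequalities read
\[
\alpha_n(z)\geq n\scal{p_n-z}{v}
\quad\text{and}\quad
\beta_n(z)\geq(n+1)\scal{z-r_n}{v}.
\]
The right sides are nonnegative by Proposition~\ref{p:sep}(ii), applied to
the pairs $(p_n,z-v)$ and $(z,r_n-v)$, respectively. The inequality
$\gamma_n\geq0$ is \eqref{e:lower} for the pair $(p_n,r_n-v)$.

When the three slacks are added, the function values cancel because
$f(z)+h(z)=\mu$. By \eqref{e:en}, Lemma~\ref{l:algebra} applies to
$(y,y',p,q,a,b)=(y_n,y_{n+1},p_n,r_n,z,z)$, and we obtain
\[
\alpha_n(z)+\beta_n(z)+\gamma_n=\scal{e_n}{y_{n+1}-z-k}.
\]
To get \eqref{e:identity}, expand
$\|y_n-z-k\|^2=\|e_n+(y_{n+1}-z-k)\|^2$.
\end{proof}

\begin{corollary}\label{c:limits}
The sequences in \eqref{e:seq} have these properties:
\begin{enumerate}[\rm(i)]
\item For every $z\in Z$, the sequence $(\|y_n-z-k\|)$ converges and
$\alpha_n(z)\to0$.
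\item $p_n-r_n\to0$ and $f(p_n)+h(r_n)\to\mu$.
\item $(p_n)$ is bounded.
\end{enumerate}
\end{corollary}

\begin{proof}
(i)\&(ii): Let $z\in Z$ (recall that $z_0\in Z$). By
Proposition~\ref{p:identity}, the sequence $(\|y_n-z-k\|)$ is nonincreasing,
so it converges. The left side of \eqref{e:identity} therefore tends to $0$,
and hence so do $e_n$, $\alpha_n(z)$, and $\gamma_n$. In particular,
$f(p_n)+h(r_n)=\mu+\gamma_n+\scal{k}{e_n}\to\mu$.

(iii): Since $k\in\partial f(z_0)$, we have
$f(z_0)-f(p_n)\leq-\scal{p_n-z_0}{k}$, and so
\[
0\leq\alpha_n(z_0)\leq\scal{p_n-z_0}{y_n-z_0-k}-\|p_n-z_0\|^2.
\]
Thus $\|p_n-z_0\|\leq\|y_n-z_0-k\|$, which is bounded by (i).
\end{proof}

\section{Convergence of the shadows}\label{s:main}

\begin{theorem}[\textbf{main result; Bauschke--Moursi}]\label{t:main}
Let $f$ and $g$ be proper, convex, and lower semicontinuous on $X$, and
define $T$ and $v$ by \eqref{e:Tv}. Assume that
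$\zer(\partial f+\partial g(\cdot-v))\neq\varnothing$, and
write\footnote{The minus sign in front of $g$ in the definition of $\mu$ in
the arXiv version of \cite[Theorem~6.9]{BM} is a misprint; compare
\cite[Proposition~6.5]{BM}.} $\mu=\min_{y\in X}\big(f(y)+g(y-v)\big)$. For
each $x\in X$, there is $\bar z\in X$ such that:
\begin{enumerate}[\rm(i)]
\item $P_fT^nx\weakly\bar z$, and $\bar z$ minimizes $f+g(\cdot-v)$.
\item $P_gR_fT^nx\weakly\bar z-v$, and $\bar z-v$ minimizes $f(\cdot+v)+g$.
\item $f(P_fT^nx)+g(P_gR_fT^nx)\to f(\bar z)+g(\bar z-v)=\mu$.
\item $f(P_fT^nx)\to f(\bar z)$.
\item $g(P_gR_fT^nx)\to g(\bar z-v)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the notation of \eqref{e:seq}, we have $P_fT^nx=p_n$, $P_gR_fT^nx=r_n-v$,
and $g(P_gR_fT^nx)=h(r_n)$.

(i): Suppose that a subsequence $(p_{n_j})$ converges weakly to $z$. By
Corollary~\ref{c:limits}(ii) and Fact~\ref{f:basic}(ii), we have
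$r_{n_j}\weakly z$ and
\[
f(z)+h(z)\leq\liminf f(p_{n_j})+\liminf h(r_{n_j})\leq\mu.
\]
So every weak sequential cluster point of $(p_n)$ lies in $Z$. Let $z_1$ and
$z_2$ be two such points. Then
\begin{align*}
2\scal{z_1-z_2}{y_n}
&=\|y_n-z_2-k\|^2-\|y_n-z_1-k\|^2+\|z_1+k\|^2-\|z_2+k\|^2,\\
\scal{z_1-z_2}{y_n-p_n}
&=\alpha_n(z_2)-\alpha_n(z_1)+f(z_1)-f(z_2).
\end{align*}
Both right sides converge by Corollary~\ref{c:limits}(i). Consequently,
$\scal{z_1-z_2}{p_n}$ converges. Computing its limit along the two
subsequences gives $\scal{z_1-z_2}{z_1}=\scal{z_1-z_2}{z_2}$, that is,
$z_1=z_2$. By Corollary~\ref{c:limits}(iii) and Fact~\ref{f:basic}(iii),
$(p_n)$ converges weakly to some $\bar z\in Z$.

(ii)\&(iii): These follow from (i) and Corollary~\ref{c:limits}(ii), since
$f(\cdot+v)+g=(f+h)(\cdot+v)$.

(iv)\&(v): We have $p_n\weakly\bar z$ and $r_n\weakly\bar z$. By (iii) and
weak lower semicontinuity,
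\[
\limsup f(p_n)=\mu-\liminf h(r_n)\leq\mu-h(\bar z)=f(\bar z)
\leq\liminf f(p_n).
\]
This is (iv), and subtracting (iv) from (iii) gives (v).
\end{proof}

\begin{remark}[\textbf{the omitted hypotheses}]
The two further hypotheses listed in \cite[Theorem~6.9]{BM} follow from
\eqref{e:H}. First, \eqref{e:zk} gives $0=k+(-k)\in\dom f^*+\dom g^*$.
Second, summing \eqref{e:identity} with $z=z_0$ shows that, for every
$x\in X$,
\[
\sum_{n\geq0}\|T^nx-T^{n+1}x-v\|^2\leq\|x-z_0-k\|^2.
\]
For $x=z_0+k$, this forces $x-Tx=v$, so $v\in\ran(\Id-T)$.
\end{remark}

\end{document}
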